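# A Short Proof of the Information-Theoretic Generalization Bound for VAEs: The Role of the Averaged Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami & Fujisawa (2026) bound the generalization error of a variational autoencoder (VAE) by two leave-one-out conditional mutual information terms, neither of which involves the decoder. Their proof truncates and quantizes the latent space, estimates exponential moments of the quantized model, and passes to a limit. We prove the same bound, with the same constants, in three short steps based on the Cauchy–Schwarz, triangle and Pinsker inequalities. The idea is to replace every encoder posterior by the average of the training posteriors and to pay for the replacement in total variation. The argument needs no Gaussianity or regularity of the encoder. It also gives their layer-wise bound for hierarchical VAEs and, with smaller constants, their 2-Wasserstein bound for data generation.

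## 1. Introduction

A VAE (Kingma & Welling, 2014) encodes an input as a random latent variable (LV) and then decodes it. The encoder and decoder are fitted to the same data, so either may overfit. Standard information-theoretic (IT) bounds (Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020) charge for both at once. It is natural to ask how much can be said from the encoder alone.

Decoder-independent bounds were obtained for classification by Sefidgaran et al. (2023) and for vector-quantized VAEs by Futami & Fujisawa (2025). The main theorem of Futami & Fujisawa (2026, Theorem 2), hereafter FF26, gives such a bound for Gaussian VAEs in terms of leave-one-out conditional mutual information (LOO-CMI). The only proof we know is the original one, which has two substantial parts. The first reduces the problem to finitely many latent values, using tail bounds, a Voronoi partition and an $L^1$ Poincaré inequality. The second treats the finite problem with a symmetrized prior, the Donsker–Varadhan formula and McDiarmid's inequality.

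*Table 1.* Ingredients of the two proofs.

| Proof | Encoder | Approximation | Main estimates |
|---|---|---|---|
| FF26, Appendices C–D | Gaussian, with bounds on mean and variance | Truncation, quantization, limit | Poincaré, Donsker–Varadhan, McDiarmid, Cauchy–Schwarz |
| This paper, Appendix A | Any Markov kernel | None | Pinsker, Cauchy–Schwarz |

We make three contributions. First, we give a **direct proof of the main theorem of FF26** that needs neither the reduction nor the exponential moments (Theorem 1). If the code of the held-out point says little about which point was held out, then the encoder posteriors are close to their average. An encoder that always outputs this average generalizes with any decoder.

Second, since the proof accepts any encoder kernel, it covers **hierarchical VAEs** by cutting the network at a chosen layer (Theorem 2).

Finally, the first step of the proof yields a **sharper Wasserstein bound** for data generation (Theorem 3).

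## 2. Background

We recall the model (Section 2.1), the generalization error (Section 2.2) and the information terms (Section 2.3).

**Notations:** Let $[n]=\{1,\dots,n\}$ and $Ph=\int h\,dP$. Logarithms are natural, and all spaces, maps and kernels are Borel. We write $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. For $h$ with values in $[0,c]$,

$$
|Ph-Qh|\le c\,\mathrm{TV}(P,Q),\qquad \mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}. \tag{1}
$$

The second inequality is Pinsker's (Tsybakov, 2009, Lemma 2.5).

### 2.1. Encoder and Decoder

The data follow a distribution $\mathcal D$ on $\mathcal X\subset\mathbb R^d$, and the latent space is $\mathcal Z\subset\mathbb R^{d_z}$. An encoder is a Markov kernel $q(\cdot\mid\phi,x)$ on $\mathcal Z$, and a decoder is a map $g_\theta:\mathcal Z\to\mathcal X$. FF26 take $q(\cdot\mid\phi,x)$ to be a nondegenerate diagonal Gaussian (their Assumption 2). We need only their Assumption 1.

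**Assumption 1.** *The squared diameter of $\mathcal X$ is at most $\Delta<\infty$.*

### 2.2. Reconstruction Loss and Generalization Error

Let $n\ge2$, let $X^n=(X_1,\dots,X_n)$ be i.i.d. from $\mathcal D$, and let $U$ be an independent uniform index in $[n]$. A randomized algorithm receives the $n-1$ points $S=(X_i)_{i\ne U}$ and returns $W=(\phi,\theta)$. Thus $S\sim\mathcal D^{n-1}$, and $X_U\sim\mathcal D$ is independent of $(S,W)$. With $\ell_0(W,x)=\int\|x-g_\theta(z)\|^2q(dz\mid\phi,x)$, the generalization error is

$$
\mathrm{gen}(n,\mathcal D)=\Big|\mathbb E\Big[\ell_0(W,X_U)-\frac1{n-1}\sum_{i\ne U}\ell_0(W,X_i)\Big]\Big|.
$$

### 2.3. Information Terms in the LOO Setting

Write $q_i=q(\cdot\mid\phi,X_i)$. Given $(X^n,U,W)$, draw the codes $Z_i\sim q_i$ independently. As in the proof in FF26 (Appendix C.2), the latent vector lists the held-out code first:

$$
Z^n=\big(Z_U,(Z_i)_{i\ne U}\big).
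$$

This convention matters, because the bound is false if the codes are listed in sample order (Appendix D). Set

$$
A=I(\phi;U\mid X^n),\qquad K=I(\phi,Z_U;U\mid X^n).
$$

Since $Z_U$ is the first coordinate of $Z^n$, the chain rule gives

$$
A\le K\le I(Z^n;U\mid\phi,X^n)+I(\phi;U\mid X^n). \tag{2}
$$

## 3. Analysis of VAEs

We state the bound in Section 3.1 and describe the argument in Section 3.2.

### 3.1. The Decoder-Independent Bound

**Theorem 1.** *Under Assumption 1, for every encoder, decoder and training algorithm,*

$$
\mathrm{gen}(n,\mathcal D)\le\frac{\Delta}{\sqrt{n-1}}+\frac{n\Delta}{\sqrt2\,(n-1)}\big(2\sqrt K+\sqrt A\big). \tag{3}
$$

*In particular,*

$$
\mathrm{gen}(n,\mathcal D)\le\frac{\Delta}{\sqrt{n-1}}+\frac{3n\Delta}{\sqrt2\,(n-1)}\sqrt{I(Z^n;U\mid\phi,X^n)+I(\phi;U\mid X^n)}. \tag{4}
$$

Appendix A contains the full proof. Eq. (4) is Theorem 2 of FF26. Eq. (3) shows in addition that only one of the $n$ codes is needed.

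### 3.2. Averaged-posterior argument

**Key idea.** The decoder may depend on the training data in any way. We therefore keep its joint law with the data fixed, and change only the distribution of the code fed to it. The cost of this change is bounded by distances between encoder posteriors, in which the decoder no longer appears. Information theory enters only after this point.

**Proof outline. Step 1 (Common posterior):** If all points are encoded by one distribution chosen from the training data, the gap is twice a covariance with the training mean. It is at most $\Delta/\sqrt{n-1}$.

**Step 2 (Replacement):** Let $t_i$ be the total variation distance from $q_i$ to the average of $q_1,\dots,q_n$, and let $\bar t$ be the average of the $t_i$. Replacing each $q_i$ by the average training posterior changes the gap by at most $\frac{n\Delta}{n-1}(t_U+\bar t)$.

**Step 3 (Information):** Pinsker's inequality gives $\mathbb Et_U\le\sqrt{K/2}$ and $\mathbb E\bar t\le\mathbb Et_U+\sqrt{A/2}$. The three resulting square roots account for the factor $3/\sqrt2$ in Eq. (4).

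## 4. Analysis of Hierarchical VAEs

A hierarchical VAE passes its input through a Markov chain $x\to z_1\to\dots\to z_L\to\hat x$, whose $l$-th transition has parameter $\phi_l$. The algorithm returns $W=\phi_{1:L+1}$. As in FF26 (Appendix H.1), the reconstruction $\hat x$ lies in $\mathcal X$. Define $\mathrm{gen}_H$ as in Section 2.2, with $\ell_0(W,x)$ the mean of $\|x-\hat x\|^2$ along the chain. Let $Z_l^n$ collect the codes at layer $l$, with the held-out code first.

**Theorem 2.** *Under Assumption 1, for arbitrary transition kernels and every $l\in[L]$,*

$$
\mathrm{gen}_H(n,\mathcal D)\le\frac{\Delta}{\sqrt{n-1}}+\frac{3n\Delta}{\sqrt2\,(n-1)}\sqrt{I(Z_l^n;U\mid\phi_{1:l},X^n)+I(\phi_{1:l};U\mid X^n)}.
$$

The proof is in Appendix B. This recovers Theorem 3 of FF26. The first $l$ layers generally compose to a non-Gaussian kernel, which our argument allows.

## 5. Analysis of Data Generation

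We return to a single latent layer. Given a prior $p$ on $\mathcal Z$, let $\hat\mu$ be the law of $g_\theta(Z)$ for $Z\sim p$. The squared Wasserstein distance $W_2^2(\mathcal D,\hat\mu)$ is the infimum of $\mathbb E\|X-Y\|^2$ over couplings of $\mathcal D$ and $\hat\mu$.

**Theorem 3.** *Under Assumption 1,*

$$
\mathbb E\,W_2^2(\mathcal D,\hat\mu)\le\frac{\Delta}{\sqrt{n-1}}+\mathbb E\Bigg[\frac1{n-1}\sum_{i\ne U}\ell_0(W,X_i)+\Delta\sqrt{\frac1{2(n-1)}\sum_{i\ne U}\mathrm{KL}(q_i\|p)}\Bigg].
$$

The proof is in Appendix C. Theorem 4 of FF26 has the same three terms, multiplied by $2$, $2$ and $6$, respectively.

## 6. Discussion and Related Work

The closest work is FF26, which builds on Sefidgaran et al. (2023) and Futami & Fujisawa (2025). We owe to it the form of all three bounds and two ideas in the proof. One is to decode training codes against the test point (their Eq. (12)). The other is to expand the square and apply Cauchy–Schwarz to the training mean (their Appendix D.2 and Eq. (26)). Our Step 1 is that computation with the decoder output centered. Centering lets us keep their constant without their estimate $\mathrm{Var}(X)\le\Delta/4$, which can fail for $d\ge2$, for example on the vertices of an equilateral triangle. The simplification comes from Steps 2 and 3, which replace the discretization and all the exponential moment estimates.

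The remaining tools are standard. Total variation was used to bound generalization error by Alabdulmohsin (2015), and Rodríguez-Gálvez et al. (2021) recover IT bounds from it through Pinsker's inequality. The averaged posterior and its relation to the information between index and code appear in Hoffman & Johnson (2016). The first inequality in Eq. (7) below is the variational bound of Barber & Agakov (2003) in its contrastive form (van den Oord et al., 2018; Poole et al., 2019). It is also a one-coordinate version of the KL decomposition in Appendix D.3 of FF26.

LOO-CMI is due to Rammal et al. (2022) and Haghifam et al. (2022), and Lu et al. (2026) extend it to several held-out points. These bounds measure information in the whole hypothesis, its predictions or its losses, so for a VAE they involve the decoder. Chen et al. (2025) bound a Wasserstein distance directly by the independent coupling, as we do in Theorem 3. Their bound allows sub-Gaussian losses and contains an information term for the decoder.

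## 7. Conclusion and Limitations

The LOO-CMI bound for VAEs follows from comparing the encoder with one that ignores its input. The comparison works in the same way for discrete, continuous and hierarchical LVs.

The proof also exposes a limitation of the bound itself. By Eq. (7), $K$ is small only when the held-out posterior is typically close to the averaged posterior, that is, when the code depends weakly on the input. Like FF26, we treat only the expected squared loss on a bounded domain. We do not address their extension to a fixed fraction of held-out points (their Theorem 6).

## A. Proof of Theorem 1

Put $m=n-1$ and $f_i(z)=\|X_i-g_\theta(z)\|^2\in[0,\Delta]$, so that $\ell_0(W,X_i)=q_if_i$.

### A.1. Step 1: A common posterior generalizes

Let $r$ be any distribution on $\mathcal Z$ determined by $(S,W)$. Put $G=\int g_\theta\,dr$ and $\bar X=\frac1m\sum_{i\ne U}X_i$. When we expand the squares, the terms $\int\|g_\theta\|^2dr$ cancel, and the squared norms of the data cancel in expectation. Hence

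$$
\mathbb E\Big[rf_U-\frac1m\sum_{i\ne U}rf_i\Big]=2\,\mathbb E\langle\bar X-X_U,G\rangle=2\,\mathbb E\langle\bar X-\mathbb E\bar X,\;G-\mathbb EG\rangle,
$$

where the last equality holds because $X_U$ is independent of $G$ and has mean $\mathbb E\bar X$.

The closed convex hull of $\mathcal X$ has the same diameter as $\mathcal X$. A random vector $Y$ in this hull, with an independent copy $Y'$, therefore satisfies $\mathbb E\|Y-\mathbb EY\|^2=\frac12\mathbb E\|Y-Y'\|^2\le\Delta/2$. This applies to $G$ and to each of the $m$ independent training points. By Cauchy–Schwarz,

$$
\Big|\mathbb E\Big[rf_U-\frac1m\sum_{i\ne U}rf_i\Big]\Big|\le2\sqrt{\frac{\Delta}{2m}\cdot\frac\Delta2}=\frac\Delta{\sqrt m}. \tag{5}
$$

### A.2. Step 2: Replacing the posteriors

Define

$$
r=\frac1m\sum_{i\ne U}q_i,\qquad\bar q=\frac1n\sum_{i=1}^nq_i,\qquad t_i=\mathrm{TV}(q_i,\bar q),\qquad\bar t=\frac1n\sum_{i=1}^nt_i.
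$$

This $r$ is determined by $(S,W)$, so Eq. (5) applies. Since $r-\bar q=(\bar q-q_U)/m$, Eq. (1) and the triangle inequality give $|q_if_i-rf_i|\le\Delta(t_i+t_U/m)$ for every $i\in[n]$. For $i=U$, the right side equals $\frac{n\Delta}mt_U$. Its average over $i\ne U$ equals $\frac{n\Delta}m\bar t$. Therefore

$$
\mathrm{gen}(n,\mathcal D)\le\frac\Delta{\sqrt m}+\frac{n\Delta}m\big(\mathbb Et_U+\mathbb E\bar t\,\big). \tag{6}
$$

### A.3. Step 3: From total variation to information

The numbers $w_i=\frac1n\frac{dq_i}{d\bar q}(Z_U)$, $i\in[n]$, almost surely form a probability vector, and this vector is a function of $(X^n,\phi,Z_U)$. Entropy is at most cross-entropy, so $H(U\mid X^n,\phi,Z_U)\le-\mathbb E\log w_U$. Also $H(U\mid X^n)=\log n$, and $Z_U\sim q_U$ given $(X^n,\phi,U)$. Using Pinsker's and Jensen's inequalities at the end, we obtain

$$
K\ge\mathbb E\log(nw_U)=\mathbb E\,\mathrm{KL}(q_U\|\bar q)\ge2(\mathbb Et_U)^2. \tag{7}
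$$

Next, $t_u\in[0,1]$ is a function of $(X^n,\phi)$ and $u$. Its mean is $\mathbb Et_U$ under the joint law of $(X^n,\phi)$ and $U$, and $\mathbb E\bar t$ under the product of their marginals. The KL divergence of the joint law from the product is $I(X^n,\phi;U)$, which equals $A$ because $U$ is independent of $X^n$. By Eq. (1),

$$
\mathbb E\bar t\le\mathbb Et_U+\sqrt{A/2}. \tag{8}
$$

Eqs. (7) and (8) give $\mathbb Et_U+\mathbb E\bar t\le(2\sqrt K+\sqrt A)/\sqrt2$. Substituting into Eq. (6) proves Eq. (3), and Eq. (2) then gives Eq. (4). $\square$

## B. Proof of Theorem 2

Fix $l$. Take $\phi=\phi_{1:l}$, and let $q_i$ be the law of $z_l$ on input $X_i$. Let $\kappa(d\hat x\mid z)$ be the composition of the remaining transitions, which is determined by $W$. In Appendix A, use

$$
f_i(z)=\int\|X_i-\hat x\|^2\kappa(d\hat x\mid z),\qquad G=\iint\hat x\,\kappa(d\hat x\mid z)\,r(dz).
$$

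The Markov property gives $\ell_0(W,X_i)=q_if_i$. As before, $f_i\in[0,\Delta]$, and $G$ is a function of $(S,W)$ with values in the closed convex hull of $\mathcal X$. The term that cancels in Step 1 is now $\iint\|\hat x\|^2\kappa(d\hat x\mid z)\,r(dz)$. The rest of the proof is unchanged. $\square$

## C. Proof of Theorem 3

Coupling $\mathcal D$ and $\hat\mu$ independently gives $\mathbb E\,W_2^2(\mathcal D,\hat\mu)\le\mathbb E[pf_U]$. By Eq. (5) with $r=p$, followed by Eq. (1),

$$
\mathbb E[pf_U]\le\frac\Delta{\sqrt m}+\mathbb E\,\frac1m\sum_{i\ne U}pf_i\le\frac\Delta{\sqrt m}+\mathbb E\,\frac1m\sum_{i\ne U}\Big(q_if_i+\Delta\sqrt{\mathrm{KL}(q_i\|p)/2}\Big).
$$

Concavity of the square root finishes the proof. $\square$

## D. Discussion of the Ordering of the LVs

FF26 prove their theorem with the held-out code listed first, but a later discussion (their Appendix I.2.2) uses the sample order $(Z_1,\dots,Z_n)$. In that order the codes are independent of $U$ given $(\phi,X^n)$, so the latent information term is always zero. The following example shows that Eq. (4) cannot be read this way.

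Let $\mathcal D$ be uniform on $\mathcal X=[0,1]$, and take $\Delta=2$, $n=101$ and $\delta=10^{-4}$. Fix the Gaussian encoder with mean $x$ and variance $\delta^4$, so that $A=0$. Let $\theta=S$. Let $g_\theta(z)$ be $z$ clipped to $[0,1]$ if $z$ is within $\delta$ of a training point, and $0$ otherwise.

By Chebyshev's inequality, a code is farther than $\delta$ from its input with probability at most $\delta^2$. The training loss is thus at most $2\delta^2$. The test code is independent of $S$ and has density at most $1$, so it falls within $\delta$ of a training point with probability at most $200\delta=0.02$. Otherwise the test loss is $X_U^2$. Hence

$$
\mathrm{gen}(n,\mathcal D)\ge\tfrac13-0.02-2\delta^2>0.3,
$$

whereas Eq. (4) read in sample order would give the bound $\Delta/\sqrt{n-1}=0.2$.
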